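\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{The small-time radius of null controllability for a $2\times2$ quadratic degenerate parabolic system with one boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider two coupled parabolic equations on $(0,1)$ with diffusion $x^\alpha$, $0\le\alpha<2$, and one boundary control, under the Kalman and non-resonance conditions of Arias, Hajjaj and Sbai. For the reaction term $f(y)=(b_1,b_2)y_2^2$ with $b_2\ne0$, we prove that the largest $L^\infty$ ball of initial data that can be driven to zero in time $T$ has radius
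\[
\exp\Big(-\frac{16\gamma+o(1)}{(2-\alpha)^2\,T}\Big),\qquad T\to0 .
\]
No bound is imposed on the control. The absolute constant $\gamma$ is the value of a nonlocal obstacle problem and lies between $1.393$ and $1.915$. It follows that, for small $T$, the radius is at most $\mathcal K(T)^{-p}$ for an absolute exponent $p>2$, where $\mathcal K(T)$ is the null-control cost of the linearized system.
\end{abstract}

\section{Introduction}
Local null controllability of a semilinear parabolic system is usually deduced from a cost estimate $e^{C/T}$ for its linearization, by the source term method of Liu, Takahashi and Tucsnak \cite{LTT}; see also \cite{BM,Marbach}. The neighbourhood obtained in this way shrinks exponentially as $T\to0$. The method does not tell how much of this shrinking is real, especially when large controls are allowed.

We answer this question, on the exponential scale, for the system studied by Arias, Hajjaj and Sbai \cite{AHS}:
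\begin{equation}\label{sys}
\begin{cases}
y_t+\cL y-Ay=f(y)&\text{in }Q_T=(0,T)\times(0,1),\\
y(t,1)=Bv(t)&\text{in }(0,T),\\
y(t,0)=0\ \text{ if }\alpha<1,\quad (x^\alpha y_x)(t,0)=0\ \text{ if }\alpha\ge1&\text{in }(0,T),\\
y(0,\cdot)=y_0&\text{in }(0,1).
\end{cases}
\end{equation}
Here $\cL y=-(x^\alpha y_x)_x$ with $\alpha\in[0,2)$, the state $y=(y_1,y_2)$ and the control $v$ are real, and the pair $(A,B)$ satisfies the Kalman condition in the normal form
\[
A=\begin{pmatrix}0&a_1\\1&a_2\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Let $\mu_1,\mu_2\in\C$ be the eigenvalues of $A$. Let $(\lambda_n,\phi_n)_{n\ge1}$ be the eigenpairs of $\cL$ with homogeneous boundary conditions. As in \cite{AHS}, we assume throughout that
\begin{equation}\label{nonres}
\lambda_n-\lambda_l\ne\mu_2-\mu_1\qquad\text{for all }n,l\ge1
\end{equation}
(in particular $\mu_1\neq\mu_2$), and that
\begin{equation}\label{hypf}
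f(y_1,0)=0,\qquad |f(y)-f(\tilde y)|\le C|y_2^2-\tilde y_2^2| .
\end{equation}

We call $y_0$ \emph{null controllable in time $T$} if, for some $v\in L^2(0,T)$, system \eqref{sys} has a solution with $y_2\in L^\infty(Q_T)$ and $y(T)=0$. Neither $v$ nor $y$ has to be small. Initial data are measured in $X=L^\infty(0,1)^2$. When $\alpha<1$, which is the range where $H^1_\alpha\subset L^\infty$, we also allow the space $X=H^{-1}_\alpha\times H^1_\alpha$ used in \cite{AHS}. The \emph{radius of null controllability} is
\[
\delta(T)=\sup\{r\ge0:\ \text{every $y_0$ with $\|y_0\|_X\le r$ is null controllable in time $T$}\}.
\]
For $f=0$, let $\mathcal K(T)$ be the cost of $L^2$ null controls for data in the unit ball of $(H_\alpha^{-1})^2$.

The linear system with $\alpha=0$ goes back to \cite{FGT}, and a nonlinear system with one boundary control was treated in \cite{GS}. The main statements of \cite{AHS} are that $\mathcal K(T)\le Ce^{C/T}$ and that the radius is positive. The closest two-sided result that we know is due to Fern\'andez-Cara and Guerrero \cite{FG}. For the scalar Burgers equation, they show that the time needed to control the ball of radius $r$ lies between two multiples of $1/\log(1/r)$; the constants are not matched. An upper bound on the radius cannot be taken for granted, since the cubic heat equation with a boundary control is globally null controllable in any time \cite{LW}. We know of no earlier determination of the exponential rate of a finite radius for a nonlinear parabolic problem.

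To state the results, put
\[
\ell=\frac4{2-\alpha},\qquad q(\zeta)=|\Im\sqrt\zeta|=\Big(\frac{|\zeta|-\Re\zeta}2\Big)^{1/2},\qquad \Re^+\zeta=\max(\Re\zeta,0).
\]
Let $\mathcal S$ be the set of subharmonic functions $u\not\equiv-\infty$ on $\C$ such that
\begin{equation}\label{class}
u(s)\le s\quad(s\ge0),\qquad u(\zeta)+q(\zeta)\le\tfrac12\,u(2\Re^+\zeta)\quad(\zeta\in\C).
\end{equation}
We define the absolute constant
\[
\gamma=-\sup\{u(0):u\in\mathcal S\}.
\]

\begin{theorem}\label{thm1}
Assume \eqref{nonres} and \eqref{hypf}, and let $\gamma'>\gamma$. For all sufficiently small $T$, every $y_0$ with $\|y_0\|_X\le e^{-\gamma'\ell^2/T}$ is null controllable in time $T$.
\end{theorem}

Our main result is that $\gamma$ cannot be lowered.

\begin{theorem}\label{thm2}
Assume \eqref{nonres}, and let $f(y)=b\,y_2^2$ with $b\in\R^2$, $b_2\ne0$. Let $\bar y\ne0$ be a finite linear combination of the $\phi_n$ with coefficients in $\R^2$, and let $0<\gamma'<\gamma$. For all sufficiently small $T$, the datum $e^{-\gamma'\ell^2/T}\bar y$ is not null controllable in time $T$.
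\end{theorem}

\begin{theorem}\label{thm3}
Let $\kappa_*=\Gamma(1/4)^4/(8\pi^3)=0.6966\ldots$ Then
\begin{equation}\label{numbers}
2\kappa_*<\gamma\le\tfrac12+\sqrt2 .
\end{equation}
If \eqref{nonres} holds and $f(y)=b\,y_2^2$ with $b_2\neq0$, then
\begin{equation}\label{rates}
\lim_{T\to0}T\log\delta(T)=-\gamma\ell^2,\qquad \limsup_{T\to0}T\log\mathcal K(T)\le\kappa_*\ell^2 .
\end{equation}
In particular, for each $p\in(2,\gamma/\kappa_*)$, one has $\delta(T)\le\mathcal K(T)^{-p}$ for small $T$.
\end{theorem}

If source terms could be compensated at the same cost as initial data, the contraction principle would give a radius of order $\mathcal K(T)^{-2}$. Theorem \ref{thm3} shows that no method can reach this size. We have no closed formula for $\gamma$, and we prove no upper bound on the radius when $b_2=0$.

The obstruction comes from the use of one control for two equations. The eigenvalues $\lambda_n-\mu_1$ and $\lambda_n-\mu_2$ form pairs, and in the relevant range the quadratic term contributes to every pair with the same sign. Its effect is to feed the square of the control back into the moment problem. Inequality \eqref{class} is the limiting form of this feedback.

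Several tools are borrowed. Our a priori bound uses a positive test function, in the spirit of \cite{FZ}. The sign of a quadratic term is read from a Fourier transform in time, as in \cite{BM,CKN}. In those papers the linearization is not controllable and the controls are small. The function in Appendix \ref{appA} is an asymmetric version of the multiplier of \cite{TT}. We claim no novelty for $\kappa_*$: the value $0.6966\ldots$ is the one obtained for the scalar heat equation by Dard\'e and Ervedoza \cite{DE}. We also recall its closed form being attributed to P.~Lissy as the optimal scalar rate, but we do not use that result.

\subsection*{Plan of the paper}
Section \ref{s2} fixes the framework and studies the extremal function of $\mathcal S$. Section \ref{s3} collects spectral estimates. Theorem \ref{thm1} and the bound on $\mathcal K(T)$ are proved in Section \ref{s4}, and Theorem \ref{thm2} in Section \ref{s5}. The Appendix proves \eqref{numbers}. Together, these give Theorem \ref{thm3}.

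\section{Preliminary results}\label{s2}
We take $T\le1$. The letters $C,c,M$ denote positive constants that may change from line to line and do not depend on $T$, $n$ or $\lambda$. We write $\jp\lambda=1+|\lambda|$ and $\hat g(\lambda)=\int_0^Te^{\lambda t}g(t)\,dt$. All pairings are bilinear.

\subsection{Functional framework}
The spaces $H^1_\alpha$ and $H^2_\alpha$ are the form domain and the domain of the self-adjoint operator $\cL$ on $L^2(0,1)$, and $H^{-1}_\alpha$ is the dual of $H^1_\alpha$. By the \emph{linear system with source $F$} we mean \eqref{sys} with $F\in L^2(Q_T)^2$ in place of $f(y)$. For $y_0\in(H_\alpha^{-1})^2$ and $v\in L^2(0,T)$, it has a unique solution by transposition in $L^2(Q_T)^2\cap C^0([0,T];(H^{-1}_\alpha)^2)$; see \cite[Proposition 2.2]{AHS}. Solutions of \eqref{sys} are understood in this sense, with $F=f(y)$. If $y(T)=0$, then
\begin{equation}\label{dual}
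\iint_{Q_T}y\cdot(-\varphi_t+\cL\varphi-A^*\varphi)=\langle y_0,\varphi(0)\rangle+\iint_{Q_T}F\cdot\varphi-\int_0^Tv(t)\,\partial_x\varphi_1(t,1)\,dt
\end{equation}
for all $\varphi\in L^2(0,T;H^2_\alpha)^2\cap H^1(0,T;L^2)^2$.

The components of $e^{-tA}y$ solve uncoupled equations, so the maximum principle gives
\begin{equation}\label{maxp}
\|y(t)\|_\infty\le C\Big(\|y_0\|_\infty+\|v\|_{L^\infty(0,t)}+\int_0^t\|F(s)\|_\infty\,ds\Big).
\end{equation}
The same holds on $(0,\frac12)$, with $y(\cdot,\frac12)$ in place of $v$.

\subsection{The extremal function}
We use the following compactness theorem \cite[Theorem 4.1.9]{H1}. A sequence of subharmonic functions $U_k$ on $\C$, locally uniformly bounded above, has a subsequence that converges either in $L^1_{\rm loc}$ to a subharmonic $U$, or locally uniformly to $U\equiv-\infty$. Along it, $\limsup U_k\le U$ with equality almost everywhere, and
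\begin{equation}\label{hartogs}
\limsup_k\max_K(U_k-h)\le\max_K(U-h)\qquad(K\text{ compact},\ h\text{ continuous}).
\end{equation}
Note also that a continuous upper bound for a subharmonic function holds everywhere if it holds almost everywhere.

Let $\Sigma$ be the closed sector $\{\Re\zeta\ge0,\ q(\zeta)\le0.41\sqrt{\Re\zeta}\}$. What matters about the number $0.41$ is that
\[
1/\sqrt6<0.41<\sqrt2-1 .
\]

\begin{proposition}\label{ext}
The set $\mathcal S$ has a largest element $u_*$, so that $\gamma=-u_*(0)$. Put $\Psi(\zeta)=\frac12u_*(2\Re^+\zeta)-q(\zeta)$.
\begin{enumerate}
\item[a)] The function $u_*$ is the largest subharmonic minorant of $\Psi$. It is nondecreasing on $\R$, it satisfies $u_*(\bar\zeta)=u_*(\zeta)\le u_*(\Re\zeta)$, and it has modulus of continuity $r+\sqrt r$.
\item[b)] It is harmonic on the open set $\{u_*<\Psi\}$, and this set is not all of $\C$.
\item[c)] One has $\gamma>0$ and, for $s\ge0$,
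\begin{gather}
s-C(1+\sqrt s)\le u_*(s)\le s-\sqrt{2s},\label{growth}\\
\tfrac12u_*(2s)-u_*(s)\ge(\sqrt2-1)\max(\gamma/\sqrt2,\sqrt s).\label{gap}
\end{gather}
\item[d)] There is $\eta_0>0$ such that $u_*\le\Psi-\eta_0$ on $\Sigma$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Appendix \ref{appA}, $\mathcal S$ is not empty. Its elements are bounded above by $\Re^+\zeta-q(\zeta)$. Let $u_*$ be the upper semicontinuous regularization of their supremum. It is subharmonic, symmetric under conjugation, and obeys the same bound. Every $u\in\mathcal S$ lies below the upper semicontinuous function $\Psi$. Hence $u_*\le\Psi$ and $u_*\in\mathcal S$.

a) If $u\le\Psi$ is subharmonic, then $\max(u,u_*)\in\mathcal S$, so $u\le u_*$. Given $\omega>0$, consider the function equal to $u_*$ on $\{\Im\zeta\ge\omega\}$ and to $\max(u_*(\zeta),u_*(\bar\zeta+2i\omega))$ on $\{\Im\zeta<\omega\}$. It is subharmonic. It lies below $\Psi$, because $q$ increases with $|\Im\zeta|$. Therefore $u_*(s+2i\omega)\le u_*(s)$ for $s\in\R$.

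By the three lines theorem, $u_*$ is convex on $\R$, and it is finite there because a vertical line is not polar. Since $u_*(s)\le\max(s,0)$, it is nondecreasing and $1$-Lipschitz on $\R$. As $q^2$ is $1$-Lipschitz, $\Psi$ has modulus of continuity $r+\sqrt r$. Comparison with translates transfers this modulus to the largest subharmonic minorant.

b) Near a point where $u_*<\Psi$, the Poisson modification of $u_*$ in a small disc stays below $\Psi$, so it equals $u_*$. If $u_*$ were harmonic on $\C$, its upper bound would make it affine. This contradicts $u_*(i\omega)\le-\sqrt{|\omega|/2}$.

c) Let $\tilde u=u_*-\Re\zeta$. For $0<\theta<1$, the function $\theta^{-1}u_*(\theta^2\zeta)+(1-\theta)\Re\zeta$ belongs to $\mathcal S$. It follows that
\begin{equation}\label{mono}
\theta\mapsto\theta^{-1}\tilde u(\theta^2\zeta)\quad\text{is nondecreasing on }(0,\infty).
\end{equation}
This gives the lower bound in \eqref{growth}.

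On $\{\Re\zeta>0\}$ the functions in \eqref{mono} are nonpositive. Their regularized limit as $\theta\to\infty$ is a subharmonic function $\tilde u_\infty=|\zeta|^{1/2}k(\arg\zeta)\geq\tilde u$, with $k$ even. It satisfies
\[
\tilde u_\infty(\zeta)+q(\zeta)\le\tfrac12k(0)\sqrt{2\Re\zeta}.
\]
Subharmonicity means $k''+k/4\ge0$, so $\tilde u_\infty(\zeta)\ge k(0)\Re\sqrt\zeta$. At $\zeta=(\sqrt2+i)^2$ we get $\sqrt2\,k(0)+1\le k(0)/\sqrt2$, that is, $k(0)\le-\sqrt2$. This proves \eqref{growth}, and $u_*(0)\le u_*(\frac12)<0$.

Finally, \eqref{mono} gives $\tilde u(2s)\ge\sqrt2\,\tilde u(s)$. Thus the left side of \eqref{gap} is at least $(1-2^{-1/2})|\tilde u(s)|$. By \eqref{growth} and the Lipschitz bound, $|\tilde u(s)|\ge\max(\gamma,\sqrt{2s})$.

d) By a) and \eqref{gap}, one can take $\eta_0=(\sqrt2-1-0.41)\gamma/\sqrt2$.
\end{proof}

\section{Spectral properties of the operators}\label{s3}
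\subsection{The scalar operator}
Set $L=\ell/2$, $\nu=|1-\alpha|/(2-\alpha)$ and
\[
d(x)=\int_x^1s^{-\alpha/2}ds=L(1-x^{1/L}).
\]
The solutions of $\cL\phi=\lambda\phi$ that satisfy the condition at $0$ are the multiples of $x^{(1-\alpha)/2}J_\nu(\sqrt\lambda\,(L-d))$. Thus $L\sqrt{\lambda_n}$ is the $n$th positive zero of $J_\nu$; see \cite[Section 3]{AHS}. We normalize $\phi_n'(1)=-1$.

The following facts come from the bound $|J_\nu(z)|\le|z/2|^\nu e^{|\Im z|}/\Gamma(\nu+1)$ and Hankel's expansions \cite{Watson}. First,
\begin{equation}\label{eig1}
\lambda_n\asymp n^2,\qquad\lambda_{n+1}-\lambda_n\asymp n,\qquad\|\phi_n\|_2\asymp n^{-1},\qquad|\phi_n|\le Cn^Md .
\end{equation}
Second, the entire function $\Delta(\lambda)=(L\sqrt\lambda)^{-\nu}J_\nu(L\sqrt\lambda)$ satisfies $|\Delta|\le Ce^{Lq}$ everywhere, and $|\Delta|\ge c\jp\lambda^{-M}e^{Lq}$ at distance at least $1$ from its zeros $\lambda_n$. For fixed $\mu\in\C$,
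\begin{equation}\label{Delta}
|\Delta'(\lambda_n)|\asymp n^{-\nu-3/2},\qquad\Delta(\lambda_n+\mu)=\mu\,\Delta'(\lambda_n)(1+O(1/n)).
\end{equation}

As a function of $d$, $\psi=x^{\alpha/4}\phi_n$ solves $-\psi''+(\nu^2-\frac14)(L-d)^{-2}\psi=\lambda_n\psi$ with $\psi(0)=0$ and $\psi'(0)=1$. Variation of constants gives, with $\xi=\sqrt{\lambda_n}$,
\begin{equation}\label{eig2}
\phi_n=x^{-\alpha/4}\Big(\frac{\sin\xi d}{\xi}+O\Big(\frac d\xi\Big)\Big)\quad\text{on }[\tfrac12,1].
\end{equation}
In particular $|\phi_n|\le Cd$ on $[\frac12,1]$, and $d/2\le\phi_n\le2d$ on $\{d\le1/\xi\}$ for large $n$.

Let $P(\lambda,x)=x^{(1-\alpha)/2}J_\nu(\sqrt\lambda(L-d))/J_\nu(\sqrt\lambda L)$ be the solution with value $1$ at $x=1$. Green's formula gives $\int_0^1P\phi_n=(\lambda_n-\lambda)^{-1}$. For $g\in L^2(0,1)$, put
\[
\|g\|_*=\|g\|_{L^2(0,1/2)}+\|d\,g\|_{L^1(1/2,1)} .
\]

\begin{lemma}\label{resolv}
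a) If $|\lambda-\lambda_n|\ge1$ for all $n$, then $\|P(\lambda)\|_2\le C\jp\lambda$ and $\|(\cL-\lambda)^{-1}g\|_2\le C\jp\lambda\|g\|_*$.

b) If $n$ is large, $\xi=\sqrt{\lambda_n}$ and $0\le\Re\lambda\le\lambda_n\le|\Im\lambda|$, then
\[
\|(\cL-\lambda)^{-1}g\|_{L^2(\{d\ge1/\xi\})}\le C\xi\,|\Im\lambda|^{-3/4}\|g\|_* .
\]
\end{lemma}

\begin{proof}
a) The resolvent has norm at most $1$ on $L^2$, which handles $g1_{(0,1/2)}$. In the orthonormal eigenbasis, the coefficients of $g1_{(1/2,1)}$ are $O(n\|g\|_*)$, and those of $P$ are $O(n/|\lambda_n-\lambda|)$. It remains to use $|\lambda_n-\lambda|\ge cn^2/\jp\lambda$.

b) Let $h$ be supported in $\{d\ge1/\xi\}$ with $\|h\|_2=1$, and let $\psi=(\cL-\lambda)^{-1}h$. The energy identity gives $\|\psi\|_2\le|\Im\lambda|^{-1}$ and $\|x^{\alpha/2}\psi'\|_2\le C|\Im\lambda|^{-1/2}$. Hence $|\psi|\le C|\Im\lambda|^{-3/4}$ on $[\frac12,1]$.

On $\{d<1/\xi\}$ we have $\cL|\psi|\le(\Re\lambda)|\psi|\le\lambda_n|\psi|$. So $x^\alpha(|\psi|'\phi_n-|\psi|\phi_n')$ is nondecreasing there, and it vanishes at $x=1$. Therefore $|\psi|/\phi_n$ is largest at $d=1/\xi$. We obtain $|\psi|\le C\xi d\,|\Im\lambda|^{-3/4}$ on $[\frac12,1]$, and the claim follows by duality.
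\end{proof}

\subsection{The vectorial operator}
Let $V_j=(1,\mu_j)$, so that $A^*V_j=\mu_jV_j$, and let $\Lambda_{n,j}=\lambda_n-\mu_j$. By \eqref{nonres}, the $\Lambda_{n,j}$ are the zeros of $D(\lambda)=\Delta(\lambda+\mu_1)\Delta(\lambda+\mu_2)$, and they are simple. We have
\begin{equation}\label{Dbounds}
c\jp\lambda^{-M}e^{\ell q(\lambda)}\le|D(\lambda)|\le Ce^{\ell q(\lambda)},\qquad|D'(\Lambda_{n,j})|\ge cn^{-M},
\end{equation}
where the lower bound on $|D|$ holds at distance at least $1$ from the zeros.

For the linear system with source $F$, the functions $Y_{n,j}=\langle y,V_j\phi_n\rangle$ solve
\begin{equation}\label{modes}
Y_{n,j}'+\Lambda_{n,j}Y_{n,j}=v+\langle F,V_j\phi_n\rangle .
\end{equation}
Hence $y(T)=0$ if and only if
\begin{equation}\label{moments}
\hat v(\Lambda_{n,j})=-\langle y_0+\hat F(\Lambda_{n,j}),V_j\phi_n\rangle\qquad(n\ge1,\ j=1,2).
\end{equation}
In that case, if $y_0\in L^2(0,1)^2$ and $D(\lambda)\ne0$, transforming \eqref{modes} gives
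\begin{equation}\label{rep}
\hat y_2(\lambda)=\hat v(\lambda)G(\lambda)+R(\lambda),
\end{equation}
where
\[
G(\lambda)=\frac{P(\lambda+\mu_1)-P(\lambda+\mu_2)}{\mu_1-\mu_2},\qquad
R(\lambda)=\sum_{j=1}^2\frac{(-1)^{j-1}}{\mu_1-\mu_2}(\cL-\lambda-\mu_j)^{-1}V_j\cdot(y_0+\hat F(\lambda)).
\]

\begin{lemma}\label{Gasym}
As $|\lambda|\to\infty$ outside $\Sigma$, one has $|G(\lambda,x)|\le Ce^{-c\sqrt{|\lambda|}}$ on $(0,\frac12)$ and, uniformly on $[\frac12,1]$,
\[
|G(\lambda,x)|^2=x^{-\alpha/2}\frac{d^2}{4|\lambda|}\,e^{-2q(\lambda)d}\big(1+O(|\lambda|^{-1/2})\big).
\]
\end{lemma}

\begin{proof}
Let $k=\sqrt\lambda$ with $\Im k=q(\lambda)\asymp|k|$. In closed subsectors of the upper half-plane, $J_\nu(z)$ is a constant multiple of $z^{-1/2}e^{-iz}W(z)$, where $W(z)=1+O(1/z)$. This expansion can be differentiated. Together with the upper bound on $J_\nu$, it gives the first claim. On $[\frac12,1]$,
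\[
P=x^{-\alpha/4}e^{ikd}\,\frac{W(k(L-d))}{W(kL)} .
\]
The quotient is $1+O(d/|k|)$, and its $k$-derivative is $O(d/|k|^2)$. Hence $\partial_\lambda P=x^{-\alpha/4}\frac{id}{2k}e^{ikd}(1+O(1/|k|))$. Now $G$ is the mean of $\partial_\lambda P$ over $[\lambda+\mu_2,\lambda+\mu_1]$, and $k$ varies by $O(1/|k|)$ on this segment.
\end{proof}

\section{Boundary controllability for small data}\label{s4}
\subsection{The linear system}
\begin{lemma}\label{interp}
Let $u$ be subharmonic on $\C$, with $|u(\lambda)-u(\lambda')|\le C_0$ whenever $|\lambda-\lambda'|\le1$. If $|c_{n,j}|\le e^{u(\lambda_n)}$ for all $n,j$, there is an entire function $\mathcal V$, depending linearly on $(c_{n,j})$, such that
\[
\mathcal V(\Lambda_{n,j})=c_{n,j},\qquad|\mathcal V(\lambda)|\le C\jp\lambda^Me^{u(\lambda)+\ell q(\lambda)} .
\]
The constants depend on $u$ only through $C_0$.
\end{lemma}

\begin{proof}
We use H\"ormander's extension theorem \cite[Theorem 4.4.3]{H2}, applied to a point. For such a weight and each $\Lambda\in\C$, it provides an entire $H_\Lambda$ with $H_\Lambda(\Lambda)=1$ and
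\[
\int_\C|H_\Lambda|^2e^{-2u}(1+|\lambda-\Lambda|^2)^{-3}\le Ce^{-2u(\Lambda)}.
\]
By the mean value inequality, $|H_\Lambda(\lambda)|\le C\jp\lambda^3\jp\Lambda^3e^{u(\lambda)-u(\Lambda)}$. Fix $\lambda_*$ with $D(\lambda_*)\ne0$, and set
\[
\mathcal V(\lambda)=\sum_{n,j}c_{n,j}\,\frac{D(\lambda)H_{\Lambda_{n,j}}(\lambda)}{D'(\Lambda_{n,j})(\lambda-\Lambda_{n,j})}\Big(\frac{\lambda-\lambda_*}{\Lambda_{n,j}-\lambda_*}\Big)^{k}.
\]
We have $|D(\lambda)/(\lambda-\Lambda_{n,j})|\le Ce^{\ell q(\lambda)}$ and $u(\Lambda_{n,j})=u(\lambda_n)+O(1)$. By \eqref{Dbounds}, for a large fixed integer $k$ the series converges and obeys the stated bound.
\end{proof}

\begin{proof}[Proof of the bound on $\mathcal K(T)$ in \eqref{rates}]
Let $u_0$ be the function of Lemma \ref{u0}, let $\ell'>\ell$, and put $u(\lambda)=\frac{\ell'^2}Tu_0(T^2\lambda/\ell'^2)$. Then $u(\lambda_n)\ge-\kappa_*\ell'^2/T$ and $u\le T\Re^+\lambda-\ell'q$, and we can take $C_0=1+\ell'$. For $F=0$ and $\|y_0\|_{H^{-1}_\alpha}\le1$, the right sides of \eqref{moments} are bounded. Lemma \ref{interp} interpolates them with
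\[
|\mathcal V(\lambda)|\le Ce^{\kappa_*\ell'^2/T}\jp\lambda^Me^{T\Re^+\lambda-(\ell'-\ell)q(\lambda)}.
\]
By the Paley--Wiener--Schwartz and Plancherel theorems, $\mathcal V=\hat v$ with $\|v\|_{L^2(0,T)}\le Ce^{\kappa_*\ell'^2/T}$. Since the system is real, $\Re v$ is a null control. Now let $\ell'\downarrow\ell$.
\end{proof}

\subsection{The non-homogeneous system}
\begin{lemma}\label{state}
Let $\sigma\ge0$, and let $y$ solve the linear system with source $F$, with $y(T)=0$. If $|y_0|\le1$ and $|v|,|F|\le e^{-\sigma t}$, then $|y|\le C(1+\sigma)^Me^{-\sigma t}$.
\end{lemma}

\begin{proof}
Integrate \eqref{modes} from $0$ if $\Re\Lambda_{n,j}\ge\sigma$, and from $T$ otherwise. In both cases $|Y_{n,j}(t)|\le Ce^{-\sigma t}$. Let $\tau=(1+\sigma)^{-1}$. For $t\le\tau$ the claim follows from \eqref{maxp}. For $t>\tau$, restart the system at time $t-\tau$. By \eqref{maxp}, the contribution of $v$ and $F$ to $y(t)$ is $O(e^{-\sigma t})$. By \eqref{eig1}, that of $y(t-\tau)$ is at most $Ce^{-\sigma t}\sum_nn^Me^{-\tau\lambda_n}$.
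\end{proof}

Fix $\gamma'>\gamma$. Put $\ell'=\ell\sqrt{\gamma'/\gamma}$ and
\[
u_T(\lambda)=\frac{\ell'^2}T\,u_*\Big(\frac{T^2\lambda}{\ell'^2}\Big),\qquad\rho(t)=\inf_{\sigma\ge0}e^{u_T(\sigma)-\sigma t}.
\]
Then $u_T(0)=-\gamma'\ell^2/T$, and $\rho>0$ on $[0,T)$ by \eqref{growth}.

\begin{proposition}\label{source}
There is a linear map $(y_0,F)\mapsto v$ for which the solution of the linear system with source $F$ satisfies $y(T)=0$ and
\[
|v(t)|+|y(t,x)|\le Ce^{-c/T}\rho(t)^{1/2}\big(e^{\gamma'\ell^2/T}\|y_0\|_\infty+\|F/\rho\|_\infty\big).
\]
\end{proposition}

\begin{proof}
Write $\sigma=\Re^+\lambda$. By \eqref{class}, Proposition \ref{ext} a) and \eqref{gap},
\[
u_T(\lambda)\le\tfrac12u_T(2\sigma)-\ell'q(\lambda),\qquad u_T(\lambda)\le\tfrac12u_T(2\sigma)-c(T^{-1}+\sqrt\sigma).
\]
Take a convex combination, with weight larger than $\ell/\ell'$ on the first inequality. Since $|\lambda|\le\sigma+2q^2$, we find $\eta>0$, independent of $T$, such that
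\begin{equation}\label{margin}
u_T(\lambda)+\ell q(\lambda)\le\tfrac12u_T(2\sigma)-2\eta\big(T^{-1}+\sqrt{|\lambda|}\big).
\end{equation}

Assume that the bracket in the statement is at most $1$. The right sides of \eqref{moments} are then $O(e^{u_T(\lambda_n)})$. Apply Lemma \ref{interp} with $u=u_T$. By \eqref{margin} and $u_T(2\sigma)\le2T\sigma$, the interpolating function is the transform of a smooth function supported in $[0,T]$. Let $v$ be the real part of that function. Fourier inversion on the line $\Re\lambda=\sigma$ gives, for every $\sigma\ge0$,
\[
e^{\sigma t}|v(t)|\le C\exp\big(\tfrac12u_T(2\sigma)-\eta(T^{-1}+\sqrt\sigma)\big).
\]
The quantities $|y_0|$ and $e^{\sigma t}|F|$ are at most $e^{u_T(\sigma)}$, so they obey the same bound by \eqref{margin}. Lemma \ref{state} yields $|y|\le Ce^{-\eta/T}e^{u_T(2\sigma)/2-\sigma t}$. It remains to take the infimum over $\sigma$.
\end{proof}

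\subsection{Proof of Theorem \ref{thm1}}
Let $\|y_0\|_\infty\le e^{-\gamma'\ell^2/T}$. To each $F$ in the ball $\|F/\rho\|_\infty\le1$ associate $f(y)$, with $y$ given by Proposition \ref{source}. By \eqref{hypf} and linearity,
\[
\|f(y)/\rho\|_\infty\le Ce^{-2c/T},\qquad\|(f(y)-f(\tilde y))/\rho\|_\infty\le Ce^{-2c/T}\|(F-\tilde F)/\rho\|_\infty .
\]
For small $T$ this map is a contraction of the ball. Its fixed point gives a bounded solution of \eqref{sys} with $y(T)=0$.

Now let $\alpha<1$ and $X=H^{-1}_\alpha\times H^1_\alpha$. Since $H^1_\alpha\subset L^\infty$, the free linear solution $e^{tA}e^{-t\cL}y_0$ is bounded by $C\|y_0\|_X/t$. Its second component is bounded by $C\|y_0\|_X$, because $(e^{tA})_{21}=O(t)$. For small data, \eqref{maxp} and a contraction argument for $y_2\in L^\infty$ give a solution of \eqref{sys} with $v=0$ and $\|y(t)\|_\infty\le C\|y_0\|_X/t$. Choose $\varepsilon>0$ and $\gamma''$ with $\gamma<\gamma''<(1-\varepsilon)\gamma'$. Use $v=0$ on $(0,\varepsilon T)$, and then apply the first part on $(\varepsilon T,T)$ with $\gamma''$ in place of $\gamma'$. \qed

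\section{Lack of controllability for larger data}\label{s5}
Replacing $y$ by $b_2y$, we may assume $b_2=1$. Put $N=\ell^2/T$. We argue by contradiction. Suppose that, along a sequence $T\to0$, there are solutions of \eqref{sys} with
\[
F=b\,y_2^2,\qquad y_0=e^{-\gamma'N}\bar y,\qquad y_2\in L^\infty(Q_T),\qquad y(T)=0 .
\]
All limits below are taken along this sequence or a subsequence. For $\sigma\ge0$, define
\[
E(\sigma)=e^{-2\gamma'N}+\iint_{Q_T}e^{\sigma t}d(x)\,y_2^2 .
\]
By the Cauchy--Schwarz inequality, $E(\sigma)^2\le E(0)E(2\sigma)$.

\subsection{A priori estimates}
\begin{lemma}\label{apriori}
For small $T$,
\begin{gather}
E(0)+\|y_2\|_{L^\infty((0,T)\times(0,1/2))}\le e^{-c/T},\label{small}\\
|\hat v(\lambda)|\le C\jp\lambda^2E(2\Re^+\lambda)^{1/2}\qquad(\lambda\in\C).\label{vbound}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: a positive test function.} Near $x=1$, let $\psi$ solve $\cL\psi=A^*\psi$ with $\psi(1)=0$ and $\psi'(1)=(0,-1)$. Then $b\cdot\psi/\phi_1\to1$ as $x\to1$. Take a cut-off $\chi$ equal to $1$ near $1$, with support so close to $1$ that
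\[
\varphi^*=\chi\psi+(1-\chi)(0,\phi_1)\quad\text{satisfies}\quad b\cdot\varphi^*\ge\phi_1/2 .
\]
The function $g=(\cL-A^*)\varphi^*$ vanishes near $1$, and $|g|\le C\phi_1$. The adjoint solution with final value $\varphi^*$ is
\[
\varphi(t)=\varphi^*-\int_0^{T-t}e^{sA^*}e^{-s\cL}g\,ds .
\]
Positivity of $e^{-s\cL}$ gives $|\varphi-\varphi^*|\le CT\phi_1$. On a smaller fixed neighbourhood $J$ of $1$, the Gaussian off-diagonal estimate and local regularity show that $\varphi-\psi$ and each of its derivatives are $O(e^{-c/T})$.

Let $\chi_1$ be a cut-off supported in $J$ and equal to $1$ near $1$. Set
\[
h=\chi_1(\psi_1-\varphi_1),\qquad\tilde\varphi=\varphi+(h,\,-h_t+\cL h).
\]
The first adjoint equation, $-\partial_t\tilde\varphi_1+\cL\tilde\varphi_1=\tilde\varphi_2$, holds exactly, and $\tilde\varphi=\psi$ near $1$. Thus $\partial_x\tilde\varphi_1(t,1)=0$, and $b\cdot\tilde\varphi\ge\phi_1/4$ for small $T$. The second adjoint equation holds up to an error $r=O(e^{-c/T})$, supported in a fixed compact subset of $(0,1)$. Identity \eqref{dual} gives
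\[
\tfrac14\iint\phi_1y_2^2\le\iint r\,y_2+C\|y_0\|_\infty .
\]
By Young's inequality, $\iint\phi_1y_2^2\le e^{-c/T}$.

\emph{Step 2: a pointwise bound.} Let $I'\Subset I\Subset(0,1)$ be intervals, and let $0\le1/p_1-1/p_2<2/3$. We claim that
\[
\|y\|_{L^{p_2}((0,T)\times I')}\le C\big(\|y_2^2\|_{L^{p_1}((0,T)\times I)}+\|y_2\|_{L^1((0,T)\times I)}+\|y_0\|_\infty\big).
\]
The solution on $I$ with source $F$, datum $y_0$ and zero boundary values obeys this bound, by the Gaussian kernel estimate and Young's convolution inequality. Let $z$ be its difference with $y$, extended by zero to $t<0$. Then
\[
z_1=(\partial_t+\cL-a_2)z_2,\qquad(\partial_t+\cL-\mu_1)(\partial_t+\cL-\mu_2)z_2=0 .
\]
The last operator has a forward fundamental solution that is smooth off the diagonal, namely $(e^{\mu_1t}-e^{\mu_2t})/(\mu_1-\mu_2)$ times the heat kernel of $I$. Representing a spatial cut-off of $z_2$ with it, we bound every derivative of $z_2$ on $(0,T)\times I'$ by $C\|z_2\|_{L^1((0,T)\times I)}$. This proves the claim.

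Apply the claim on nested intervals, with $(p_1,p_2)=(1,\frac52)$, $(\frac54,4)$ and $(2,\infty)$. We get $|y(t,\frac12)|\le e^{-c/T}$. By \eqref{maxp} on $(0,\frac12)$, the bounded function $Z(t)=\|y_2(t)\|_{L^\infty(0,1/2)}$ satisfies $Z(t)\le Ce^{-c/T}+C\int_0^tZ^2$. Hence $Z\le2Ce^{-c/T}$. Since $d\le C\phi_1$ on $[\frac12,1]$, estimate \eqref{small} follows.

\emph{Step 3: the control.} Let $\chi_2$ be smooth, supported in $[\frac12,1]$, and equal to $\int_x^1s^{-\alpha}ds$ near $1$. Use $\varphi=e^{\lambda t}(\chi_2,(\cL-\lambda)\chi_2)$ in \eqref{dual}. The first component of $-\varphi_t+\cL\varphi-A^*\varphi$ vanishes. Its second component and $\varphi$ itself are $O(\jp\lambda^2e^{\sigma t}d)$, where $\sigma=\Re^+\lambda$. Therefore
\[
|\hat v(\lambda)|\le C\jp\lambda^2\big(e^{-\gamma'N}+E(\sigma)+E(2\sigma)^{1/2}\big),
\]
and \eqref{vbound} follows from $E(\sigma)^2\le E(0)E(2\sigma)$.
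\end{proof}

\subsection{The sign of the moments}
The functions $s\mapsto N^{-1}\log E(Ns/T)$ are nondecreasing and $1$-Lipschitz, and their values at $0$ lie in $[-2\gamma',-c]$. After extraction, they converge locally uniformly on $[0,\infty)$ to a function $\cE$. By \eqref{vbound}, we may also assume that the subharmonic functions $N^{-1}\log|\hat v(N\zeta/T)|$ have a limit $U$ in the sense of Section \ref{s2}, possibly $U\equiv-\infty$. The limit is symmetric under conjugation, and
\begin{equation}\label{limits}
\cE(0)<0,\qquad\cE(s)\le\cE(0)+s,\qquad U(\zeta)\le\tfrac12\cE(2\Re^+\zeta).
\end{equation}
Note that $\ell q(N\zeta/T)=Nq(\zeta)$. We write $s_n=T\lambda_n/N$.

Call $s\ge0$ \emph{regular} if $\cE(s)>-2\gamma'$ and $U<\frac12\cE(s)$ on the segment $\Sigma\cap\{\Re\zeta=s/2\}$. Since $U$ is upper semicontinuous, the regular points form a relatively open subset of $[0,\infty)$.

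\begin{proposition}\label{sign}
Let $K\subset(0,\infty)$ be a compact set of regular points. For small $T$ and all $n$ with $s_n\in K$,
\[
m_n:=\iint_{Q_T}e^{\lambda_nt}\phi_n\,y_2^2\ \ge\ c\Big(E(\lambda_n)+\iint_{Q_T}e^{\lambda_nt}|\phi_n|\,y_2^2\Big).
\]
\end{proposition}

\begin{proof}
Write $\xi=\sqrt{\lambda_n}\asymp1/T$ and $E=E(\lambda_n)$. We call a quantity \emph{negligible} if it is $O(e^{-c/T}E)$ uniformly in $n$. Powers of $1/T$ do not affect this property. By regularity, $e^{-2\gamma'N}$ is negligible.

Let $k_n=\phi_n-c_0(d+|\phi_n|)$, where $c_0\in(0,\frac16)$ is chosen below. Then $|k_n|\le CT^{-M}$. By Plancherel's theorem, with $\lambda=\lambda_n/2+i\omega$,
\begin{equation}\label{planch}
\iint_{Q_T}e^{\lambda_nt}k_n\,y_2^2=\frac1{2\pi}\int_\R\int_0^1k_n|\hat y_2(\lambda)|^2\,dx\,d\omega .
\end{equation}
It suffices to show that this is nonnegative up to a negligible term. If $\Re\lambda=\lambda_n/2+O(1)$, then \eqref{small} gives
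\begin{equation}\label{gneg}
\|y_0+\hat F(\lambda)\|_*^2\le C\big(e^{-2\gamma'N}+e^{-c/T}E+E(\lambda_n/2)^2\big).
\end{equation}
The right side is negligible, because $E(\lambda_n/2)^2\le E(0)E$. We split the integral in $\omega$ into three parts.

\emph{Case $\lambda\in\Sigma$.} Here $|\omega|\le CT^{-2}$. By \eqref{eig1}, $\lambda$ is the centre of a circle of bounded radius that stays at distance at least $1$ from the zeros of $D$. On this circle $|\hat v|^2$ is negligible, by regularity and \eqref{hartogs}. So is $\|\hat y_2\|_2^2$, by \eqref{rep}, Lemma \ref{resolv} a) and \eqref{gneg}. Since $\hat y_2$ is entire, $\|\hat y_2(\lambda)\|_2^2$ is negligible too.

\emph{Case $\lambda\notin\Sigma$ and $|\omega|\le T^{-5}$.} By \eqref{vbound}, Lemma \ref{resolv} a) and \eqref{gneg}, replacing $\hat y_2$ by $\hat vG$ causes a negligible error. Put $a=q(\lambda)\asymp\sqrt{|\lambda|}$. Since $\lambda\notin\Sigma$,
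\begin{equation}\label{angle}
12a^2\ge6(0.41)^2\xi^2=1.0086\,\xi^2 .
\end{equation}
Use Lemma \ref{Gasym}, \eqref{eig2} and the variable $r=d(x)$. We obtain
\begin{align*}
4|\lambda|\int_0^1\phi_n|G|^2dx&=\int_0^\infty\frac{\sin\xi r}\xi\,r^2e^{-2ar}dr+O(\xi^{-1}a^{-4})\\
&=\frac{2(12a^2-\xi^2)}{(4a^2+\xi^2)^3}+O(\xi^{-1}a^{-4}).
\end{align*}
By \eqref{angle}, this is at least $ca^{-4}$ for small $T$. In the same way, $4|\lambda|\int(d+|\phi_n|)|G|^2\le Ca^{-4}$. Thus $\int k_n|G|^2\ge0$ for a small fixed $c_0$.

\emph{Case $|\omega|>T^{-5}$.} On $\{d\le1/\xi\}$ we have $k_n\ge0$. On the complement, \eqref{vbound} and Lemmas \ref{Gasym} and \ref{resolv} b) give
\[
\|\hat y_2(\lambda)\|^2_{L^2(\{d\ge1/\xi\})}\le C\omega^4e^{-cT\sqrt{|\omega|}}E+C\xi^2|\omega|^{-3/2}\|y_0+\hat F(\lambda)\|_*^2 .
\]
The integral of the right side over $|\omega|>T^{-5}$ is negligible.
\end{proof}

\subsection{Two comparison inequalities}
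Set $w=U-q$. This function is subharmonic off $[0,\infty)$, where $q$ is harmonic. The next lemma describes it near the half-line.

\begin{lemma}\label{compare}
Let $\D$ be an open disc with centre $s_0\ge0$, such that $s_0=0$ or $0\notin\overline\D$. Let $I=\D\cap[0,\infty)$.

a) For every harmonic polynomial $h$,
\[
\sup_\D(w-h)\le\max\Big\{\max_{\partial\D}(w-h),\ \sup_I(\cE-h)\Big\}.
\]

b) If every point of $\overline I$ is regular, then $\cE(s_0)$ is at most the mean of $w$ over $\partial\D$.
\end{lemma}

\begin{proof}
Suppose first that $0\notin\overline\D$. Write $h=\Re\Pi$ with $\Pi$ a polynomial, and consider
\[
\Phi(\zeta)=\frac{\hat v(N\zeta/T)}{D(N\zeta/T)}\,e^{-N\Pi(\zeta)} .
\]
Decrease the radius of $\D$ by $O(T^2)$ so that, in the variable $\lambda=N\zeta/T$, the circle stays at distance at least $1$ from the zeros of $D$ and separates no pair $\Lambda_{n,1},\Lambda_{n,2}$. By \eqref{hartogs} and \eqref{Dbounds}, the maximum of $|\Phi|$ on this circle satisfies
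\begin{equation}\label{circle}
\limsup N^{-1}\log\max|\Phi|\le\max_{\partial\D}(w-h).
\end{equation}
The circle encloses $O(1/T)$ zeros of $D$, all with $n\asymp1/T$. The datum has no component on these modes, so \eqref{moments} reads
\begin{equation}\label{values}
\hat v(\Lambda_{n,j})=-(b_1+\mu_j)\iint_{Q_T}e^{(\lambda_n-\mu_j)t}\phi_n\,y_2^2 .
\end{equation}
By \eqref{eig1} and \eqref{Dbounds}, the corresponding residue of $\Phi$ has modulus at most $\exp N(\cE(s_n)-h(s_n)+o(1))$. Apply Cauchy's formula to $\Phi$ at a fixed nonreal $\zeta\in\D$, and use the upper bound on $D$. This proves the bound in a) almost everywhere in $\D$, and hence everywhere.

For b), let $\Pi$ have real coefficients. Proposition \ref{sign} and \eqref{values} give $\hat v(\Lambda_{n,j})=-(b_1+\mu_j)m_n(1+O(T))$. By \eqref{Delta},
\[
D'(\Lambda_{n,j})=(-1)^j(\mu_1-\mu_2)\Delta'(\lambda_n)^2(1+O(T)).
\]
At both points of the $n$th pair, $e^{-N\Pi}=e^{-Nh(s_n)}(1+O(T))$. The two residues therefore add up to
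\[
\frac TN\,\frac{m_n\,e^{-Nh(s_n)}}{\Delta'(\lambda_n)^2}\,(1+O(T)).
\]
The leading terms are all positive, so different pairs cannot cancel. Moreover $m_n\ge cE(\lambda_n)$, and every point of $I$ is a limit of points $s_n$. The residue theorem and \eqref{circle} give
\begin{equation}\label{posi}
\sup_I(\cE-h)\le\max_{\partial\D}(w-h).
\end{equation}
The function $w$ is upper semicontinuous and symmetric on $\partial\D$. Its mean is thus the infimum of $h(s_0)$ over all such $h$ with $h\ge w$ on $\partial\D$. This proves b).

If $s_0=0$, multiply $\Phi$ by $\zeta^{\lfloor\varepsilon N\rfloor}$ and work in the annulus $\D\cap\{|\zeta|>r\}$. The same argument gives a) and \eqref{posi} for this annulus, with $h-\varepsilon\log|\zeta|$ in place of $h$. As $r\to0$, the contribution of the inner circle tends to $-\infty$. Then let $\varepsilon\to0$, and use the continuity of $\cE$ at $0$.
\end{proof}

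\subsection{Proof of Theorem \ref{thm2}}
Choose $0<\eta<\min(\eta_0,\gamma-\gamma')$, and then $\theta_0>1$ such that
\begin{equation}\label{theta0}
\gamma'<\frac{\gamma-\eta}{\theta_0}<2\gamma' .
\end{equation}
For $\theta\ge\theta_0$, define
\[
u^\theta(\zeta)=\theta^{-1}u_*(\theta^2\zeta),\qquad\Psi^\theta(\zeta)=\theta^{-1}\Psi(\theta^2\zeta),\qquad\beta_\theta=u^\theta+\eta/\theta .
\]
Let $\Theta$ be the closed set of those $\theta\ge\theta_0$ for which $\cE\le\beta_\theta$ on $[0,\infty)$. In Steps 1--3 we fix $\theta\in\Theta$. By \eqref{limits},
\begin{equation}\label{half}
w\le\Psi^\theta+\frac\eta{2\theta}\quad\text{on }\C .
\end{equation}

\emph{Step 1: $w\le\beta_\theta$ on $\C$.} The function $Z=\max(w,\beta_\theta)$ is upper semicontinuous, and it is subharmonic off $[0,\infty)$. Let $\D$ be a disc as in Lemma \ref{compare}, and let $h$ be a harmonic polynomial with $h\ge Z$ on $\partial\D$. Then $h\ge\beta_\theta$ in $\D$, so $h\ge\cE$ on $I$. Part a) of the lemma gives $h\ge w$ in $\D$. Hence $Z$ has the sub-mean property at the points of $[0,\infty)$ as well, and it is subharmonic on $\C$. By \eqref{half}, $Z-\eta/\theta\le\Psi^\theta$. Proposition \ref{ext} a) now gives $Z-\eta/\theta\le u^\theta$.

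\emph{Step 2: $w<\beta_\theta$ off the real axis.} Consider the set where $w=\beta_\theta$ in the open upper half-plane. It is relatively closed. At each of its points, \eqref{half} gives $u^\theta\le\Psi^\theta-\eta/(2\theta)$, so $\beta_\theta$ is harmonic nearby. By the maximum principle, the set is open too. If it were not empty, we would have $u^\theta\le\Psi^\theta-\eta/(2\theta)$ on the half-plane, and then on $\C$ by symmetry and continuity. This contradicts Proposition \ref{ext} b).

\emph{Step 3: $\cE<\beta_\theta$ on $[0,\infty)$.} Suppose that $\cE(s_0)=\beta_\theta(s_0)$. Then $\cE(s_0)\ge\beta_\theta(0)>-2\gamma'$ by \eqref{theta0}. On $\Sigma\cap\{\Re\zeta=s_0/2\}$, Step 1 and Proposition \ref{ext} d) give
\[
U\le\Psi^\theta+q+\frac{\eta-\eta_0}\theta=\tfrac12\cE(s_0)+\frac{\eta/2-\eta_0}\theta<\tfrac12\cE(s_0).
\]
Thus $s_0$ is regular, and so are all nearby points. Also $\beta_\theta$ is harmonic near $s_0$, since $s_0\in\Sigma$. For a small circle centred at $s_0$, Lemma \ref{compare} b) and Step 2 yield
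\[
\cE(s_0)\le\operatorname{mean}w<\operatorname{mean}\beta_\theta=\beta_\theta(s_0),
\]
which is a contradiction.

\emph{Step 4: conclusion.} By \eqref{growth},
\[
\beta_\theta(s)-s\ge(\theta-1)s-C\sqrt s-C/\theta .
\]
The infimum of the right side over $s\ge0$ tends to $0$ as $\theta\to\infty$. Since $\cE(s)-s\le\cE(0)<0$, all large $\theta$ belong to $\Theta$. The same inequality gives $\cE\le\beta_\theta$ outside a bounded interval that does not depend on $\theta\ge\theta_0$. By Step 3 and continuity, $\Theta$ is therefore open in $[\theta_0,\infty)$. It follows that $\theta_0\in\Theta$. By Step 1 and \eqref{theta0},
\begin{equation}\label{final}
\max\{U(0),\cE(0)\}\le\beta_{\theta_0}(0)<-\gamma' .
\end{equation}

Finally, fix $(n,j)$ with $\langle\bar y,V_j\phi_n\rangle\ne0$. For this mode, \eqref{moments} gives
\[
e^{-\gamma'N}\le C\big(|\hat v(\Lambda_{n,j})|+E(0)\big).
\]
Since $T\Lambda_{n,j}/N\to0$, \eqref{hartogs} implies $-\gamma'\le\max\{U(0),\cE(0)\}$. This contradicts \eqref{final} and proves Theorem \ref{thm2}. \qed

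\appendix
\section{Appendix}
\subsection{An element of $\mathcal S$ and the upper bound on $\gamma$}\label{appA}
For $N\ge1$, let
\[
S(\tau)=-\frac1{4\tau}-\frac1{2(1-\tau)},\qquad g_N(\zeta)=\int_0^1e^{N(\zeta\tau+S(\tau))}d\tau .
\]
We have $N^{-1}\log|g_N|\le\Re^+\zeta$. On the real axis these functions converge to $\chi(s)=\max_{0<t<1}(st+S(t))$. A subsequence therefore has a subharmonic limit $u\le\Re^+\zeta$, with $u\ge\chi$ on $\R$. We claim that
\begin{equation}\label{claim}
u(\zeta)+q(\zeta)\le\psi(\Re^+\zeta),\qquad\text{where }\ \psi(s)=\sup_{0\le t<1}\Big(st-\frac14-\frac1{4(1-t)}\Big).
\end{equation}

Take $\zeta\notin[0,\infty)$ and $k=\sqrt{-\zeta}$ with $\Re k=q(\zeta)>0$. For $r\in\R$, put $z=(r+\sqrt{r^2+2k})^{-2}$. A direct computation gives
\[
\zeta z-\frac1{4z}=-k-r^2 .
\]
The quantity $\Re(1/z)$ tends to $+\infty$ as $r\to+\infty$, and to $0$ as $r\to-\infty$. Let $r_1$ be the largest $r$ at which it equals $1$. On the closed disc with diameter $[0,1]$, we have $\Re\frac1\tau\ge1$ and $\Re\frac1{1-\tau}\ge1$, so the integrand of $g_N$ is bounded there. We replace $[0,1]$ by two arcs of finite length in this disc.

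The first arc is $\tau=z$, with $r$ decreasing from $\infty$ to $r_1$. On it, $\Re(\zeta\tau+S)\le-q-\frac12$.

The second arc is $\tau=t+z$ with $t=1-1/\Re(1/z)$, and $r$ increasing from $r_1$ to $\infty$. Here $\tau$ lies on the circle with diameter $[t,1]$, so $\Re\frac1{1-\tau}=\frac1{1-t}=\Re\frac1z$. Thus
\[
\Re(\zeta\tau+S)\le t\Re\zeta-\frac14-\frac1{4(1-t)}+\Re\Big(\zeta z-\frac1{4z}\Big)\le\psi(\Re^+\zeta)-q .
\]
Since $\psi\ge-\frac12$, this proves \eqref{claim} almost everywhere, and hence everywhere.

Let $t_1=\sqrt2-1$ and $c_*=2^{-1/2}-\frac14$. Then $\chi(0)=S(t_1)=-1-c_*$. For $s\ge0$,
\[
2st-\frac12-\frac1{2(1-t)}\le
\begin{cases}
2st_1-1\le\chi(2s)+c_*&\text{if }t\le t_1,\\
\chi(2s)+\frac1{4t_1}-\frac12\le\chi(2s)+c_*&\text{if }t\ge t_1 .
\end{cases}
\]
So $\psi(s)-c_*\le\frac12(u(2s)-c_*)$, and $u-c_*\in\mathcal S$. Its value at $0$ is at least $-1-2c_*$. Therefore $\gamma\le\frac12+\sqrt2$.

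\subsection{The linear obstacle and the lower bound on $\gamma$}
\begin{lemma}\label{u0}
The function
\[
u_0(\zeta)=\frac{\Re\zeta}2-\kappa_*+\frac14\int_0^1\Big(\big|\Re\sqrt{r^2\zeta^2+4\kappa_*^2}\big|-2\kappa_*\Big)r^{-3/2}dr
\]
is the largest subharmonic minorant of $\Re^+\zeta-q(\zeta)$. It has modulus of continuity $r+\sqrt r$, and it is harmonic off the rays $\pm i[2\kappa_*,\infty)$. For $s\ge0$, one has $u_0(s)\ge u_0(0)=-\kappa_*$ and $u_0(s)=s-\sqrt s+O(1)$.
\end{lemma}

\begin{proof}
The formula shows that $u_0$ is continuous, subharmonic, harmonic off the rays, and at least $-\kappa_*$ on $[0,\infty)$. For $z\in\C$ and $a>0$,
\[
-2\min(|z|,a)\le|\Re\sqrt{z^2+a^2}|-a-|\Re z|\le0 .
\]
Hence $u_0=\Re^+\zeta+O(1+\sqrt{|\zeta|})$. Integration by parts gives, for $\omega\in\R$,
\begin{align*}
u_0(i\omega)&\le\frac14\int_0^\infty\Big(\sqrt{(4\kappa_*^2-r^2\omega^2)^+}-2\kappa_*\Big)r^{-3/2}dr\\
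&=-\sqrt{\frac{\kappa_*|\omega|}2}\int_0^1\frac{\sqrt r\,dr}{\sqrt{1-r^2}}=-q(i\omega),
\end{align*}
with equality on the rays. Here we used that the last integral equals $\frac12\mathrm B(\frac34,\frac12)=\kappa_*^{-1/2}$.

The Phragm\'en--Lindel\"of principle in the two half-planes now gives $u_0+q\le\Re^+\zeta$. In the right half-plane, it also shows that the harmonic function $u_0-\Re\zeta+\Re\sqrt\zeta$ is bounded.

Let $u\le\Re^+\zeta-q$ be subharmonic. Then $(u-u_0)^+$ vanishes on the rays, is subharmonic on $\C$, and is $O(1+\sqrt{|\zeta|})$. By the same principle it is bounded, hence constant, hence zero. So $u_0$ is the largest minorant, and it inherits the modulus of continuity of the obstacle.
\end{proof}

Since $u_*$ is $1$-Lipschitz on $\R$, \eqref{class} gives $u_*+q\le-\gamma/2+\Re^+\zeta$. By Lemma \ref{u0}, $u_*+\gamma/2\le u_0$, and evaluation at $0$ gives $\gamma\ge2\kappa_*$. If equality held, the maximum principle would give $u_*+\gamma/2=u_0$ off the two rays. Then $u_*(s)=s-\sqrt s+O(1)$, which contradicts \eqref{growth}. This proves \eqref{numbers} and completes the proof of Theorem \ref{thm3}.

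\begin{thebibliography}{99}
\bibitem{AHS} M. Arias, A. Hajjaj, A. Sbai, \emph{Controllability for a $2\times2$ nonlinear degenerate parabolic system via one boundary control force}, arXiv:2411.05773.
\bibitem{BM} K. Beauchard, F. Marbach, \emph{Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations}, J. Math. Pures Appl. 136 (2020); arXiv:1712.09790.
\bibitem{CKN} J.-M. Coron, A. Koenig, H.-M. Nguyen, \emph{On the small-time local controllability of a KdV system for critical lengths}, J. Eur. Math. Soc. 26 (2024); arXiv:2010.04478.
\bibitem{DE} J. Dard\'e, S. Ervedoza, \emph{On the cost of observability in small times for the one-dimensional heat equation}, Anal. PDE 12 (2019).
\bibitem{FGT} E. Fern\'andez-Cara, M. Gonz\'alez-Burgos, L. de Teresa, \emph{Boundary controllability of parabolic coupled equations}, J. Funct. Anal. 259 (2010).
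\bibitem{FG} E. Fern\'andez-Cara, S. Guerrero, \emph{Null controllability of the Burgers system with distributed controls}, Systems Control Lett. 56 (2007).
\bibitem{FZ} E. Fern\'andez-Cara, E. Zuazua, \emph{Null and approximate controllability for weakly blowing up semilinear heat equations}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 17 (2000).
\bibitem{GS} M. Gonz\'alez-Burgos, G. R. Sousa-Neto, \emph{Boundary controllability of a one-dimensional phase-field system with one control force}, J. Differential Equations 269 (2020).
\bibitem{H1} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{H2} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.
\bibitem{LTT} Y. Liu, T. Takahashi, M. Tucsnak, \emph{Single input controllability of a simplified fluid-structure interaction model}, ESAIM Control Optim. Calc. Var. 19 (2013).
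\bibitem{LW} Q. L\"u, Y. Wang, \emph{Small-time global exact controllability to trajectories for the one-dimensional cubic heat equation}, arXiv:2612.36364.
\bibitem{Marbach} F. Marbach, \emph{Time-iteration methods for controllability}, arXiv:2602.19272.
\bibitem{TT} G. Tenenbaum, M. Tucsnak, \emph{New blow-up rates for fast controls of Schr\"odinger and heat equations}, J. Differential Equations 243 (2007).
\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.
\end{thebibliography}
\end{document}
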